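# Mixing Points on an Interval Without the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Randall and Winkler proved that $n$ dots on an interval mix in $\Theta(n^3\log n)$ steps when a random dot is repeatedly resampled between its neighbors. We show that if two adjacent dots may also be slid together, a deterministic schedule mixes in $O(n^3)$ steps. This order is optimal for heat-bath moves of bounded range that are scheduled without looking at the dots. Within that class the logarithm returns if the moves are drawn i.i.d., or if every move resamples a whole block of dots.

## 1 Introduction

A Gibbs sampler is specified by a set of moves and a rule for choosing among them. Most analyses take the rule to be random, but a deterministic order can do better. For independent spins it saves the logarithm that comes from coupon collecting [18], and in specially built models it can save a polynomial factor [9, 12]. Much less is known about diffusive systems, where every site must be revisited many times.

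A basic example is the chain "$n$ dots on an interval," which samples the one-dimensional hard-core gas by moving a random dot to a uniform point between its neighbors. Randall and Winkler [19] showed that its mixing time is $\Theta(n^3\log n)$, the delicate part of their lower bound being the logarithm. Caputo, Labbé and Lacoin [4] proved cutoff, at a time corresponding to $n^3\log n/\pi^2$ steps. Here the logarithm is the number of relaxation times needed to shrink the slowest mode to the size of its equilibrium fluctuations. Faster local algorithms are known [13], but they give up heat-bath moves.

Scheduling has been studied more closely for the related shuffle by fair adjacent swaps. Random swaps take $n^3\log n/\pi^2$ steps [21, 15], and sweeps take half as many [16]. The recent paper [22] treats fixed sequences of such swaps and shows, among other things, that every repeated sweep order has cutoff at $n^3\log n/(2\pi^2)$. These improvements affect the constant only. Carefully biased coins do far better [1], but again are not heat-bath moves.

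Here we remove the logarithm using heat-bath moves alone. In the terminology of [19], moving one dot is a "rook's move" in the simplex, parallel to a coordinate axis. We add the simplest diagonal move, the *slide*, which translates two adjacent dots rigidly to a uniformly random position between their outer neighbors.

**THEOREM 1.1.** *There is a constant $C$ such that, for every $n$, some deterministic schedule of at most $Cn^3$ one-dot moves and slides brings the dots within total variation distance $1/n$ of uniform, from every starting state.*

We know of no earlier schedule of bounded-range heat-bath moves that mixes the dots in $o(n^3\log n)$ steps. The next theorem shows that the order $n^3$ is optimal, and that both the slides and the scheduling are needed. Its terms are defined in Section 2. In particular, a schedule may be random but may not look at the dots.

**THEOREM 1.2.** *Fix $b\ge1$ and $\delta\in(0,1)$. Put $B=b(b+1)(b+2)$, $\kappa_1=1$, and $\kappa_b=2b^2(b+1)$ for $b\ge2$. A schedule of $T$ moves of range at most $b$ has worst-case distance $1-o(1)$ from uniform in each of the following cases:*

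1. *$T\le(1-\delta)\,n^3/B$;*
2. *the moves are i.i.d., and $T\le(1-\delta)\,n^3\log n/(2B)$;*
3. *all the moves are block moves, and $T\le(1-\delta)\,n^3\log n/(24\kappa_b)$.*

Thus the shortest schedule of one-dot moves and slides that mixes has length $\Theta(n^3)$, while one-dot moves alone need at least $(\frac1{24}-o(1))n^3\log n$ steps in any order. One-dot moves act on expectations just as adjacent swaps do, so this last bound is close to the subject of [22], and we claim no priority for the averaging estimate behind it. Our main contribution is the construction, which also works for cards.

**THEOREM 1.3.** *Some fixed sequence of $O(N^3)$ fair swaps, each between positions at most two apart, brings a deck of $N$ cards within total variation distance $o(1)$ of uniform.*

The construction starts from the familiar fact that two small rinses remove more dirt than one large one. (For other surprising effects of ordered averaging, see [14].) Slides let us rinse one half of the interval twice, so that the slowest mode overshoots equilibrium. We stop at the moment it crosses zero, and recurse.

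## 2 Moves and Schedules

Put $N=n+1$, $x_0=0$ and $x_N=1$. We describe the dots $x_1\le\dots\le x_n$ by the row vector $g$ of gaps $g_i=x_i-x_{i-1}$, for $i\in[N]=\{1,\dots,N\}$. The uniform distribution $\sigma$ is the law of $N$ independent mean-one exponentials divided by their sum.

Let $S\subseteq[N]$ have at least two elements. The *$S$-move* draws a uniformly random probability vector $\lambda$ on $S$ and replaces each $g_i$, $i\in S$, by $\lambda_i\sum_{j\in S}g_j$. Its *range* is $\max S-\min S$, the number of dots it displaces. There are three cases of interest.

- $S=\{k,k+1\}$ is the one-dot move of [19].
- $S=\{k,k+2\}$ is the slide of dots $k$ and $k+1$.
- If $S$ is an interval we have a *block move*, which resamples consecutive dots jointly. One-dot moves are block moves, and slides are not.

Moves make sense for any nonnegative vector, and they commute with scaling.

**LEMMA 2.1.** *Every move preserves the law of $N$ independent mean-one exponentials, and hence preserves $\sigma$.*

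*Proof.* Given the coordinates outside $S$ and the sum over $S$, the proportions within $S$ are already uniform. ∎

A *schedule* is a sequence $S_1,\dots,S_T$, either deterministic or random and independent of the starting state and the $\lambda$'s. Its *worst-case distance* is the supremum, over starting states, of the total variation distance between the final law and $\sigma$.

A move is a linear map $g\mapsto gQ$. The rows of the stochastic matrix $Q$ indexed by $S$ equal $\lambda$, and its other rows are those of the identity. The expectation of $Q$ is the orthogonal projection $A_S$ that replaces the coordinates in $S$ by their average. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and logarithms are natural unless a base is shown.

## 3 The Upper Bound

As in [19], we first bring two copies of the chain close together and then make them agree. For the first phase it is convenient to let $Q$ act on column vectors $\theta$, as in the "opinion model" of [5]. When $S=\{i,j\}$, this replaces both $\theta_i$ and $\theta_j$ by $\lambda\theta_i+(1-\lambda)\theta_j$, with $\lambda$ uniform on $[0,1]$. We call this a *noisy update*, and we call $A_{\{i,j\}}$ an *exact update*. All updates in this section have $|i-j|\le2$.

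For any constant $c$, a noisy update satisfies

$$
\mathbf E\big[(\theta_i'-c)^2+(\theta_j'-c)^2\big]=(\theta_i-c)^2+(\theta_j-c)^2-\tfrac13(\theta_i-\theta_j)^2. \tag{3.1}
$$

For an exact update, $\frac13$ is replaced by $\frac12$.

A *path* is a set $P=\{i_1<\dots<i_\ell\}$ whose consecutive elements differ by at most 2. A *sweep* along $P$ updates $\{i_1,i_2\},\dots,\{i_{\ell-1},i_\ell\}$ in turn. Write $V_P(\theta)=\|\theta-A_P\theta\|^2$ and $V=V_{[N]}$.

**LEMMA 3.1.** *A sweep along $P$, exact or noisy, multiplies $\mathbf E V_P$ by at most $1-1/(3\ell^2)$. In particular, for $0<\varepsilon\le\frac12$, some product of $O(\ell^3\log(1/\varepsilon))$ exact updates within $P$ is within $\varepsilon$ of $A_P$.*

*Proof.* Let $\theta$ be the vector before the sweep. Let $d_k$ be the difference of the two values met by the $k$th update, and put $d_0=0$. Just before that update, the value at $i_k$ is within $|d_{k-1}|$ of $\theta_{i_k}$. Hence $|\theta_{i_{k+1}}-\theta_{i_k}|\le|d_k|+|d_{k-1}|$. The Poincaré inequality for a path gives

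$$
4\sum_k d_k^2\ \ge\ \sum_k(\theta_{i_{k+1}}-\theta_{i_k})^2\ \ge\ 4\sin^2\!\Big(\frac{\pi}{2\ell}\Big)V_P(\theta)\ \ge\ \frac{4}{\ell^2}V_P(\theta).
$$

Now apply (3.1), with $c$ the average of $\theta$ over $P$. For the second claim, a product $G$ of $r$ exact sweeps has $A_PG=A_P$, so $\|(G-A_P)\theta\|^2=V_P(G\theta)\le e^{-r/(3\ell^2)}\|\theta\|^2$. ∎

The next lemma is the reason for allowing slides. Let $I\subseteq[N]$ be an interval of $m$ indices. Let $L$ consist of its first $\lfloor m/2\rfloor$ elements and $R$ of the rest. Put $\alpha=|L|/m$, and define the unit vector

$$
f=\frac{\mathbf 1_L-\alpha\mathbf 1_I}{\sqrt{m\alpha(1-\alpha)}}.
$$

**LEMMA 3.2.** *For all sufficiently large $m$, some product $H_I$ of $O(m^3)$ exact updates within $I$ satisfies $|\langle f,H_If\rangle|\le3/m$.*

*Proof.* Deal the elements of $R$ alternately into $R_1$ and $R_2$. Both $L\cup R_1$ and $L\cup R_2$ are paths. Put $H_0=A_{L\cup R_2}A_{L\cup R_1}$ and $p_s=|L|/(|L|+|R_s|)$.

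Apply $H_0$ to $\mathbf 1_L$. The first rinse leaves the value $p_1$ on $L$ and $0$ on $R_2$. The second leaves $p_1p_2$ on $L$. Since $p_1,p_2\to\frac23$ and $\alpha\to\frac12$,

$$
\langle f,H_0f\rangle=\frac{p_1p_2-\alpha}{1-\alpha}\longrightarrow-\frac19 .
$$

For large $m$ this is at most $-\frac1{10}$. By Lemma 3.1 we can approximate each factor of $H_0$ to within $\frac1{40}$ using $O(m^3)$ exact updates. These updates take $\theta=f$ to a vector with $\langle f,\theta\rangle<0$.

Initially $\langle f,\theta\rangle=1$. The values of $\theta$ on $I$ always lie between the two values of $f$ there. So one update changes $\langle f,\theta\rangle$ by at most

$$
\tfrac12|f_i-f_j|\,|\theta_i-\theta_j|\le\frac1{2m\alpha(1-\alpha)}\le\frac3m .
$$

Stop at the first update that makes $\langle f,\theta\rangle$ nonpositive. ∎

Lemma 3.2 cancels a single mode. The next lemma uses it to cancel all of them. Four problems of half the size cost only half as much as the original, so the recursion is cheap.

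**LEMMA 3.3.** *For large $N$, some product $G$ of $O(N^3)$ exact updates satisfies $\|G-A_{[N]}\|\le3N^{-1/2}$.*

*Proof.* Put $d=\lfloor\frac14\log_2N\rfloor$, and halve $[N]$ recursively to depth $d$. An interval at depth $j$ has between $N/2^{j+1}$ and $2N/2^j$ elements.

For an interval $I$ at depth $d$, let $G_I$ be the product given by Lemma 3.1 with $\varepsilon=1/N$. For an interval $I$ at smaller depth, with halves $L$ and $R$, put

$$
G_I=(G_LG_R)\,H_I\,(G_LG_R).
$$

Let $\varepsilon_j$ be the largest value of $\|G_I-A_I\|$ at depth $j$.

Suppose $I$ has depth $j<d$. Since $L$ and $R$ are disjoint, $\|G_LG_R-A_LA_R\|\le\varepsilon_{j+1}$. Also $A_LA_R=A_I+ff^{\mathsf T}$, $A_If=0$, and $A_IH_I=H_IA_I=A_I$. Therefore

$$
(A_LA_R)\,H_I\,(A_LA_R)=A_I+\langle f,H_If\rangle\,ff^{\mathsf T}.
$$

All the factors are contractions, so $\varepsilon_j\le2\varepsilon_{j+1}+6\cdot2^j/N$. Consequently

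$$
\varepsilon_0\le\frac{2^d+2\cdot4^d}{N}\le3N^{-1/2}.
$$

The product $G=G_{[N]}$ contains $4^j$ factors $G_I$ of depth $j$. Its length is thus

$$
O\Big(\sum_{j<d}4^j\Big(\frac N{2^j}\Big)^3+4^d\Big(\frac N{2^d}\Big)^3\log N\Big)=O(N^3).\qquad∎
$$

The cancellation so far concerns expectations. We now show that the noise does not spoil it.

**LEMMA 3.4.** *For every $N\ge2$ there is a sequence of $O(N^3)$ noisy updates, called a* round, *that takes each $\theta$ to a random vector $\theta'$ with $\mathbf EV(\theta')\le N^{-1/3}V(\theta)$.*

*Proof.* For bounded $N$, sweeps suffice, so let $N$ be large. Updates fix constant vectors, so we may assume that $\theta$ sums to zero.

First consider any fixed sequence of $T$ noisy updates, with expectations $A_1,\dots,A_T$, taking $\theta=\theta(0)$ to $\theta(T)$. We claim that for every $J\subseteq[N]$,

$$
\operatorname{Var}\langle\mathbf 1_J,\theta(T)\rangle\le\|\theta\|^2. \tag{3.2}
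$$

The vector $\psi_t=A_{t+1}\cdots A_T\mathbf 1_J$ has entries in $[0,1]$, and $\langle\psi_t,\theta(t)\rangle$ is a martingale. If step $t$ updates $\{i,j\}$, the increment is

$$
\big(\psi_t(i)+\psi_t(j)\big)\big(\lambda-\tfrac12\big)\big(\theta_i(t-1)-\theta_j(t-1)\big).
$$

Its conditional variance is at most $\frac13(\theta_i(t-1)-\theta_j(t-1))^2$. By (3.1), this is the expected drop in $\|\theta(t)\|^2$ at that step. Summing over $t$ proves (3.2).

A round consists of the updates of Lemma 3.3, now noisy, followed by $\lceil3|J|^2\log N\rceil$ sweeps along each interval $J$ at depth $d$. These sweeps add only $O(N^{5/2}\log N)$ updates. We have

$$
\|\theta'\|^2=\sum_JV_J(\theta')+\sum_J\frac{\langle\mathbf 1_J,\theta'\rangle^2}{|J|}.
$$

By Lemma 3.1 and (3.1), the first sum has expectation at most $\|\theta\|^2/N$. By (3.2) and Cauchy–Schwarz, the second has expectation at most

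$$
\|\mathbf E\theta'\|^2+\|\theta\|^2\sum_J\frac1{|J|}\ \le\ \|G\theta\|^2+2N^{-1/2}\|\theta\|^2 .
$$

Since $\|G\theta\|^2\le9\|\theta\|^2/N$, we get $\mathbf EV(\theta')\le(10/N+2N^{-1/2})V(\theta)$, which suffices. ∎

*Proof of Theorem 1.1.* Concatenate 45 rounds, and let $Q$ be the random matrix by which they act on column vectors. The same moves, applied to the dots in reverse order, take $g$ to $gQ$. They form the first phase of our schedule.

Run this phase from an arbitrary state and from a uniform state, using the same $\lambda$'s. Call the results $x$ and $u$. Both $x_k$ and $u_k$ are convex combinations of the entries of $Q\mathbf 1_{[k]}$, so

$$
\mathbf E(x_k-u_k)^2\le2\,\mathbf EV(Q\mathbf 1_{[k]})\le N^{-14}.
$$

Hence $\mathbf E\sum_k|x_k-u_k|\le N^{-6}$.

The second phase moves dots $1,\dots,n$ in order. Suppose that dot $k-1$ has just been put at the same point $a$ in both copies, where $a=0$ if $k=1$. Then $a\le u_k$, and dot $k$ is to be placed uniformly in $[a,x_{k+1}]$ and in $[a,u_{k+1}]$. These two choices can be coupled to agree except with probability at most

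$$
\frac{|x_{k+1}-u_{k+1}|}{u_{k+1}-u_k}.
$$

Since $u$ is uniform, all its gaps exceed $N^{-4}$ except with probability at most $N\cdot nN^{-4}\le N^{-2}$. The copies therefore fail to agree at the end with probability at most $N^{-2}+N^4\cdot N^{-6}\le1/n$. The second copy is still uniform, by Lemma 2.1. ∎

For cards we use two published facts.

**(a)** [3] A uniformly random subset of fixed size is strongly Rayleigh. This property is preserved by independent unions on disjoint ground sets and by fair swaps. The number of elements of a strongly Rayleigh set that lie in any fixed set is distributed as a sum of independent Bernoulli variables.

**(b)** [20, 2] Suppose two sums of independent Bernoulli variables have means $\mu_1,\mu_2$ and variances $v_1,v_2\ge v\ge1$. Then their total variation distance is $O\big((1+|\mu_1-\mu_2|)/\sqrt v+|v_1-v_2|/v\big)$. (Each is compared with a translated Poisson law.)

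*Proof of Theorem 1.3.* A fair swap acts on occupation probabilities as an exact update. Take $I,L,R$ as in Lemma 3.2, let $\mathcal H$ be the swaps corresponding to $H_I$, and let $\mathcal B$ shuffle $L$ and $R$ perfectly and independently. We claim that $\mathcal{BHBHB}$ is within $O(m^{-1/3})$ of a perfect shuffle of $I$.

Color red the cards that start in $L$, and let $K$ be the number of red cards in $L$. Because of the outer factors $\mathcal B$, the final permutation is uniform given the final value of $K$. So it suffices to study $K$. It takes two steps of a Markov chain on $\{0,\dots,|L|\}$, each step being $\mathcal B$ followed by $\mathcal H$. The stationary law is hypergeometric, with mean $\mu=\alpha^2m$ and variance $v_*=\Theta(m)$.

By (a), one step from $k$ produces a sum of independent Bernoulli variables. Its mean is

$$
\mu+\langle f,H_If\rangle(k-\mu)=\mu+O(1).
$$

Its variance $v(k)$ lies in $[0,m]$. It is a polynomial of degree at most two in $k$, because the one- and two-point occupation probabilities after $\mathcal B$ are. Interpolating at $0$, $\lfloor|L|/2\rfloor$ and $|L|$ shows that $v$ has Lipschitz constant $O(1)$ on $[0,|L|]$. By the law of total variance, its stationary average is $v_*+O(1)$. Hence

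$$
v(k)=v_*+O(|k-\mu|+\sqrt m).
$$

By Chebyshev's inequality, the first step ends within $m^{2/3}$ of $\mu$ except with probability $O(m^{-1/3})$. The hypergeometric law is also a Bernoulli sum by (a). So (b), applied to the second step, proves the claim.

Now implement the six half-shuffles recursively, to depth $d=\lceil\log_{4/3}\log N\rceil$. At depth $d$, on an interval $I$ of $\ell$ positions, use the adjacent sweeps of Lemma 3.1 with $\varepsilon=N^{-5}$. Under Wilson's monotone coupling [21], all decks coalesce once the sorted and reversed decks do. Those two decks are compared by $\ell^2$ integer counts (how many of the lowest $y$ cards occupy the first $z$ positions). The counts are ordered, and their expectations differ by at most $2\ell N^{-5}$. So each bottom shuffle has error at most $2N^{-2}$.

Errors add, so the total error is $N^{-1/3}(\log N)^{O(1)}$. The length is

$$
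O\Big(N^3\sum_{j<d}(6/8)^j+(6/8)^dN^3\log N\Big)=O(N^3).\qquad∎
$$

## 4 The Lower Bound

We use Wilson's second-moment method [21], controlling the variance by comparison with stationary gaps as in [4]. An arbitrary schedule has no common eigenfunction, so we use one fixed test vector,

$$
\varphi_i=i-\tfrac{N+1}2,\qquad\|\varphi\|^2=\frac{N^3-N}{12}.
$$

Implied constants in this section may depend on $b$.

**LEMMA 4.1.** *There is a random starting state, and for each $\rho>0$ a set of states $\mathcal A_\rho$ with $\sigma(\mathcal A_\rho)=O(1/(\rho^2N))$, with the following property. Let $S_1,\dots,S_T$ be independent (possibly deterministic) and of range at most $b$, and put $M_t=\mathbf EA_{S_t}$. If*

$$
\langle\varphi,M_1\cdots M_T\varphi\rangle\ge\rho\|\varphi\|^2,
$$

*then the final state lies in $\mathcal A_\rho$ with probability at least $1-1/N-O(1/(\rho^2N))$.*

*Proof.* Let $e_1,\dots,e_N$ be independent mean-one exponentials, and put $y_i=(i/N)e_i$. Apply the same moves, with the same $\lambda$'s, to $y$ and $e$. Then $g(t)=y(t)/\sum_iy_i$ is a copy of the dot process. At all times $y(t)\le e(t)$ coordinatewise, and $e(t)$ has its original law.

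Put $\varphi^t=M_{t+1}\cdots M_T\varphi$. Then $Z_t=\langle y(t),\varphi^t\rangle$ is a martingale. Since $\varphi^0$ sums to zero,

$$
\mathbf EZ_T=\frac{\langle\varphi,\varphi^0\rangle}N\ \ge\ h:=\frac{\rho\|\varphi\|^2}N .
$$

A conditional variance is at most the second moment about any previously determined point, so

$$
\mathbf E(Z_t-Z_{t-1})^2\le\mathbf E\langle y(t)-y(t-1),\varphi^t\rangle^2.
$$

Given $S_t=S$, the vector $y(t)-y(t-1)$ is supported on $S$ and sums to zero. Its squared norm is at most $2(\sum_{i\in S}e_i(t-1))^2$, whose mean is at most $D=2(b+1)(b+2)$. Thus

$$
\mathbf E(Z_t-Z_{t-1})^2\le D\,\mathbf E\|\varphi^t-A_{S_t}\varphi^t\|^2=D\langle\varphi^t,\varphi^t-M_t\varphi^t\rangle\le D\big(\|\varphi^t\|^2-\|\varphi^{t-1}\|^2\big).
$$

The last step holds because $M_t$ is symmetric with eigenvalues in $[0,1]$. Also $\operatorname{Var}Z_0\le\|\varphi^0\|^2$. Summing gives $\operatorname{Var}Z_T\le D\|\varphi\|^2$.

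Let $\mathcal A_\rho=\{g:\langle g,\varphi\rangle\ge h/(4N)\}$. By Chebyshev's inequality, $Z_T\ge h/2$ and $\sum_iy_i\le2N$ hold except with probability $4D\|\varphi\|^2/h^2+1/N$. In that case $g(T)\in\mathcal A_\rho$.

Under $\sigma$, the variable $\langle g,\varphi\rangle$ has mean zero and variance $\|\varphi\|^2/(N(N+1))$, so $\sigma(\mathcal A_\rho)\le16\|\varphi\|^2/h^2$. Finally, $\|\varphi\|^2/h^2=O(1/(\rho^2N))$. ∎

Block moves keep an increasing vector increasing, so they cannot overshoot. To quantify this we use a potential, in the manner of the Friedland–Karlin inequality [8], applied to the differences of coordinates. Let $a(r)=\max(r-b,0)$. For a nondecreasing vector $v$ with $v_j>v_i$ whenever $j-i>b$, put

$$
\Phi(v)=\sum_{j-i>b}a(j-i)^2\log(v_j-v_i).
$$

**LEMMA 4.2.** *If $S$ is an interval of range at most $b$, then $A_Sv$ satisfies the same conditions as $v$, and $\Phi(A_Sv)\ge\Phi(v)-\kappa_bN$.*

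*Proof.* Clearly $A_Sv$ is nondecreasing. Pairs inside $S$ have no weight, and pairs outside $S$ are unchanged. So fix $j\notin S$, and for $i\in S$ write $a_i=a(|j-i|)$ and $w_i=|v_j-v_i|$. Let $s$ and $\bar w$ be the averages of $a_i^2$ and $w_i$ over $S$.

If $s=0$, then $j$ contributes nothing. Otherwise $\bar w>0$. By monotonicity each $w_i$ is replaced by $\bar w$, so the required differences stay positive. The loss due to $j$ is

$$
\sum_ia_i^2\log\frac{w_i}{\bar w}\ \le\ \sum_ia_i^2\log\frac{a_i^2}{s},
$$

where terms with $a_i=0$ are omitted. This inequality follows by applying $\log z\le z-1$ to $z=w_is/(\bar wa_i^2)$.

For $b=1$ we use Gross's two-point inequality [11]. It states that if $s=(p^2+q^2)/2$, then

$$
p^2\log(p^2/s)+q^2\log(q^2/s)\le(p-q)^2.
$$

So the loss is at most 1.

For general $b$, we have $(a_i^2-a_k^2)^2\le2b^2(a_i^2+a_k^2)$ for $i,k\in S$. The loss is then at most

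$$
\sum_ia_i^2\Big(\frac{a_i^2}s-1\Big)=\frac1{2|S|s}\sum_{i,k}(a_i^2-a_k^2)^2\le2b^2|S|\le2b^2(b+1).
$$

Summing over $j$ completes the proof. ∎

*Proof of Theorem 1.2.* The distance from a random starting state is at most the worst-case distance. So it suffices to apply Lemma 4.1 with $\rho^2N\to\infty$. In cases 1 and 3 we condition on the schedule. This is legitimate because our value of $\rho$, and hence the set $\mathcal A_\rho$, does not depend on it.

Every $S$ of range at most $b$ satisfies

$$
\|\varphi-A_S\varphi\|^2\le B/12, \tag{4.1}
$$

the largest value being attained by an interval of $b+1$ indices.

*Case 1.* We use a standard estimate for products of projections; compare [10]. Cubic bounds for arbitrary sequences of local averaging moves also appear in [17, 7]. For any $v$, the decomposition

$$
A_Sv-\varphi=A_S(v-\varphi)-(\varphi-A_S\varphi)
$$

is orthogonal. By (4.1) and induction, $\|A_{S_1}\cdots A_{S_T}\varphi-\varphi\|^2\le TB/12\le(1-\delta)\|\varphi\|^2$. We may therefore take $\rho=1-\sqrt{1-\delta}$.

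*Case 2.* All the $M_t$ equal one positive semidefinite matrix $M$. The spectral theorem, Jensen's inequality and (4.1) give

$$
\frac{\langle\varphi,M^T\varphi\rangle}{\|\varphi\|^2}\ge\Big(\frac{\langle\varphi,M\varphi\rangle}{\|\varphi\|^2}\Big)^T\ge\Big(1-\frac B{N^3-N}\Big)^T\ge N^{-(1-\delta)/2-o(1)}.
$$

For $b=1$, this use of a linear test vector is Fiedler's [6].

*Case 3.* Put $v=A_{S_1}\cdots A_{S_T}\varphi$ and $W=\sum_{i<j}a(j-i)^2=(1+o(1))N^4/12$. Since $v$ is nondecreasing, the weighted arithmetic–geometric mean inequality gives

$$
N\langle\varphi,v\rangle=\sum_{i<j}(j-i)(v_j-v_i)\ \ge\ \sum_{j-i>b}a(j-i)^2\,\frac{v_j-v_i}{j-i}\ \ge\ W\exp\Big(\frac{\Phi(v)-\Phi(\varphi)}W\Big).
$$

By Lemma 4.2, $\Phi(v)-\Phi(\varphi)\ge-\kappa_bNT$. Since $W/N=(1+o(1))\|\varphi\|^2$, we may again take $\rho=N^{-(1-\delta)/2-o(1)}$. ∎

## 5 Remarks

For one-dot moves and slides, the shortest mixing schedule has length between $(\frac1{24}-o(1))n^3$ and $Cn^3$. Our constant $C$ is large, and we have not tried to reduce it. For one-dot moves alone, no schedule improves on the chain of [19] by a factor of more than $24/\pi^2+o(1)$, which is about $2.43$.

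Resampling two dots jointly might seem at least as good as sliding them, but it is not. Follow each slide in Theorem 1.1 by the block move on the same two dots. The two moves together are equivalent to the block move, so by Theorem 1.2 the distance rises from at most $1/n$ to $1-o(1)$. Extra updates thus destroy mixing here, in contrast with the monotone systems of Peres and Winkler [18].

Our construction allows a positive fraction of the moves to be slides. We do not know whether the logarithm can be removed with only $o(n^3)$ of them.
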